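\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sE}{\mathsf E}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathcal R_H}
\newcommand{\bA}{\mathbf A}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bW}{\mathbf W}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bP}{\mathbf P}
\newcommand{\qv}{\langle M\rangle}
\newcommand{\bx}{\preccurlyeq}
\newcommand{\xb}{\succcurlyeq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{A Local Bernstein Inequality for Nonlinear Recursions\\ Driven by Matrix Martingales}
\author{Claude}
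\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_n$ be Hermitian martingale differences satisfying the two-sided Bernstein condition in the semidefinite order. We study recursions $Y_n=Y_{n-1}+X_n+R(Y_{n-1},X_n)$ started at zero. Here $R$ is a noncommutative power series with constant matrix coefficients, absolutely convergent near zero, whose terms contain $X_n$ and have degree at least two. For deviations below a dimension-free level determined by $R$, we prove that $Y_n$ obeys the matrix Bernstein--Freedman inequality, with the same variance parameter and the same leading constant as $X_1+\dots+X_n$. We also bound the distance between the recursion and the sum at the optimal order, and we bound iterated sums of every order without restriction on the deviation. The proof uses an exponential supermartingale whose compensator is the Green function of a weighted tree.
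\end{abstract}

\section{Introduction}

Bernstein's inequality bounds the tail of a sum by $\exp(-x^2/2(v+cx))$, where $v$ is the variance and $c$ measures the growth of the higher moments. In the martingale form, which goes back to Freedman \cite{Fre} for bounded increments, $v$ is a bound for the conditional variance accumulated along the path. The scalar theory is presented in \cite{BDR}.

We first recall the matrix version. Write $A\bx B$ when $B-A$ is positive semidefinite, and $\|\cdot\|$ for the spectral norm. Let $M_n=X_1+\dots+X_n$ be a square-integrable martingale of $d\times d$ Hermitian matrices with filtration $(\F_n)$, and put
\[
V_n=\E[X_n^2\mid\F_{n-1}],\qquad \qv_n=V_1+\dots+V_n .
\]
Throughout the paper we assume Bernstein's condition: for some $c>0$,
\begin{equation}\label{B}
\pm\,\E[X_n^p\mid\F_{n-1}]\bx\frac{p!\,c^{p-2}}{2}\,V_n\qquad(p\ge3,\ n\ge1).
\end{equation}
Then, for all $x,v>0$,
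\begin{equation}\label{linear}
\PP\big\{\exists n:\ \|M_n\|\ge x,\ \|\qv_n\|\le v\big\}\le 2d\exp\Big(-\frac{x^2}{2(v+cx)}\Big).
\end{equation}
Bounds of this kind are due to Oliveira \cite{Oli} and Tropp \cite{Tro11}, and Tian \cite{Tian} studied them under Bernstein's condition. Indeed, \eqref{B} gives $\log\E[e^{\pm\theta X_n}\mid\F_{n-1}]\bx\theta^2V_n/(2(1-c\theta))$ for $0<\theta<1/c$, and \eqref{linear} is \cite[Theorem 2.3]{Tro11} with $\theta=x/(v+cx)$.

The strength of \eqref{linear} is that it involves $\|\sum V_k\|$. The parameter $\sum\|V_k\|$ of Ahlswede and Winter \cite{AW} can be $d$ times larger. Later work treats other tail conditions \cite{KS}, intrinsic dimension \cite{MR}, Gaussian comparison \cite{Tro26} and optimal moment constants \cite{JOWZ}. These results concern the sum $M_n$.

One step in \cite{Tian} splits $e^{\theta M_n}$ into a factor from the past and a factor from the last increment. The supermartingale there can be obtained without this step, which requires commutativity. But the step suggests a question. The ordered product $e^{X_n}\cdots e^{X_1}$ depends on the whole path of $M$, and so does the solution of almost any recursion driven by $M$. Does \eqref{linear} hold for such solutions?

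The closest earlier work concerns linear recursions, that is, matrix products \cite{HW,HNTW,KMS,CHKT}. There the variances are added after taking norms. Huang, Niles-Weed, Tropp and Ward \cite{HNTW} point to the prospect of taking the norm after the sum. The difficulty is that $\sum Y_{k-1}^*V_kY_{k-1}$ is not controlled by $\|\sum V_k\|\max\|Y_k\|^2$. Estimating it by the noncommutative Stein inequality \cite{PX,JX} loses powers of $\log d$. Remark \ref{tri} shows that the variation of the solution can really be much larger than that of $M$.

We prove that \eqref{linear} nevertheless holds near the starting point, with its leading constant, for all recursions given by absolutely convergent noncommutative power series in which each term contains the increment. The increments may be adapted and unbounded, and $\qv$ may be random. We know of no earlier bound of this kind for nonlinear recursions.

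As in \cite{Oli,Tro11,Tian}, we construct a trace exponential supermartingale and stop it. Two things are different. The second derivative of $\tr e^H$ is governed by logarithmic means of eigenvalues, and we keep the gain that is lost when they are replaced by arithmetic means. We also replace the additive compensator by a Green function depending on the state and on the unused variance. Its derivative in the variance controls the coefficients of the noise up to a logarithmic loss, which matches that gain.

\section{Main Results}

The letter $C$ denotes positive absolute constants, which may change from line to line, and $\re A=(A+A^*)/2$.

A \emph{monomial} of degree $k\ge0$ is a formal product $B_0Z_1B_1\cdots Z_kB_k$. The $B_i$ are fixed complex $d\times d$ matrices with $\|B_i\|\le1$, and each $Z_i$ is one of the variables $X,Y,Y^*$. Let $\kappa>0$, and consider a series
\begin{equation}\label{R}
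R=\sum_l\gamma_lw_l,\qquad \sum_l|\gamma_l|\,\kappa^{1-\deg w_l}\le1,
\end{equation}
where $\gamma_l\in\mathbb C$ and each monomial $w_l$ contains $X$ and has degree at least two. Every such series that converges absolutely at some positive radius satisfies \eqref{R} for some $\kappa$. Let $(Y_n)$ be an adapted process with $Y_0=0$ and
\begin{equation}\label{rec}
Y_n=Y_{n-1}+X_n+R(Y_{n-1},X_n)\qquad\text{whenever }\|Y_{n-1}\|,\|X_n\|\le1/\kappa .
\end{equation}

\begin{theorem}[Bernstein's inequality for recursions]\label{main}
Assume \eqref{B}, \eqref{R} and \eqref{rec}. For all $v>0$ and $0<x\le1/(C\kappa)$,
\[
\PP\big\{\exists n:\ \|Y_n\|\ge x,\ \|\qv_n\|\le v\big\}\le 11\,d\,\exp\Big(-\frac{x^2}{2(v+cx)(1+C\kappa x)}\Big).
\]
\end{theorem}

\begin{theorem}[Linearization]\label{lin}
Assume \eqref{B}, \eqref{R} and \eqref{rec}. Let $v,t>0$ and $r=\sqrt{vt}+ct$. If $C\kappa r\le1$, then
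\[
\PP\big\{\exists n:\ \|Y_n-M_n\|\ge C\kappa r^2,\ \|\qv_n\|\le v\big\}\le 9\,d\,e^{-t}.
\]
\end{theorem}

Both theorems come from an estimate for systems. Now let $Y=(Y^1,\dots,Y^m)$ and $\|Y\|=\max_i\|Y^i\|$, and allow monomials in $X$, the $Y^i$ and their adjoints.

\begin{theorem}[Exit from a ball]\label{exit}
Assume \eqref{B}. For $i\le m$ let $F^i=\sum_l\gamma_{il}w_{il}$, where every monomial $w_{il}$ contains $X$ and $\sum_l|\gamma_{il}|\le1$. Let $(Y_n)$ be adapted, with $Y_0=0$ and $Y_n=Y_{n-1}+F(Y_{n-1},X_n)$ whenever $\|Y_{n-1}\|,\|X_n\|\le1$. Then, for all $v>0$,
\[
\PP\big\{\exists n:\ \|Y_n\|\ge\tfrac18,\ \|\qv_n\|\le v\big\}\le(4m+1)\,d\,\exp\Big(-\frac1{C(v+c)}\Big).
\]
\end{theorem}

Theorem \ref{exit} also covers non-Hermitian increments, in dimension $2d$, when \eqref{B} and the variation refer to their Hermitian dilations. This is because $X$ and $X^*$ can be extracted from the dilation by constant coefficients.

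Call the constant process $I$ an \emph{iterated sum} of order $0$. If $U$ and $U'$ are products of iterated sums whose orders add up to $m-1$ in all, call $\sum_{k\le n}U_{k-1}X_kU'_{k-1}$ an iterated sum of order $m$. Examples are $\sum_{j<k\le n}X_kX_j$ and $\sum_{i<j<k\le n}X_kX_iX_j$.

\begin{corollary}\label{iter}
Assume \eqref{B}. For every iterated sum $(U_n)$ of order $m\ge1$ and all $v,t>0$,
\[
\PP\big\{\exists n:\ \|U_n\|\ge C^m(\sqrt{vt}+ct)^m,\ \|\qv_n\|\le v\big\}\le5md\,e^{-t}.
\]
\end{corollary}

\begin{corollary}\label{ex}
{\rm(a)} Let $(Z_n)$ be a positive definite martingale with $Z_0=I$, whose relative increments $X_n=Z_{n-1}^{-1/2}(Z_n-Z_{n-1})Z_{n-1}^{-1/2}$ are square-integrable and satisfy \eqref{B}. Then Theorems \ref{main} and \ref{lin} apply to $Y_n=Z_n-I$ with $\kappa=2$.

{\rm(b)} Assume \eqref{B} and $r=\sqrt{vt}+ct\le1/C$. With probability at least $1-11de^{-t}$,
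\[
\|e^{X_n}\cdots e^{X_1}-e^{M_n}\|\le Cr^2\qquad\text{for all $n$ with }\|\qv_n\|\le v .
\]
\end{corollary}

\begin{remark}[Sharpness]
Take $d=1$, $R=XY$, and $N$ independent symmetric increments $\pm\sqrt{v/N}$. As $N\to\infty$ we may let $c\to0$, and $(M_N,1+Y_N)$ converges in law to $(\sqrt v\,g,\ e^{\sqrt v g-v/2})$ with $g$ standard normal. For small $v$ the tail exponent of the limit is asymptotic to $\log^2(1+x)/2v$, and $\log^2(1+x)=x^2/(1+x+O(x^2))$. So in Theorem \ref{main} the constant $2$ and the order of the correction $\kappa x$ are optimal, and the restriction on $x$ cannot be removed. The same example shows that the order $\kappa vt$ in Theorem \ref{lin} is attained.
\end{remark}

\begin{remark}[The variation of the solution]\label{tri}
We use the classical example for triangular truncation \cite{KP}. Let $d=3m$, let $e_j,f_j,h_j$ ($j\le m$) be an orthonormal basis, and put $u_k=\sum_{j\ne k}f_j/(\pi(k-j))$. Hilbert's inequality gives $\sum u_ku_k^*\bx I$. For $j=1,\dots,m$ in turn, take $N$ increments $\pm\sigma N^{-1/2}(f_je_j^*+e_jf_j^*)$ and then $N$ increments $\pm\sigma N^{-1/2}(h_ju_j^*+u_jh_j^*)$, with independent signs. Then $\|\qv_n\|\le v:=2\sigma^2$.

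Let $R=P_hXYP_e$, where $P_h,P_e$ are the projections onto the spans of the $h_j$ and the $e_j$. Then $Y$ is a martingale, and
\[
\Big\|\sum_n\E[(\Delta Y_n)^*\Delta Y_n\mid\F_{n-1}]\Big\|\ge\sigma^4\|TD\|^2 .
\]
Here $T_{kj}=1_{j<k}/(\pi(k-j))$, and $D$ is diagonal with entries that are normalized sums of $N$ signs. Since $\|TD\|\ge m^{-1}\sum_{j,k}T_{kj}|D_{jj}|$, the right side has mean at least $v^2\log^2d/C$ for large $d$. When $v$ is a small multiple of $1/\log d$ and $N$ is large, Theorem \ref{main} keeps $Y$ small, although its variation exceeds $v$ by a factor of order at least $\log d$.
\end{remark}

\section{Proof of Main Results}

We begin with two known tools. The function $H\mapsto\tr e^H$ is convex and increasing on Hermitian matrices. Hence the remainder
\[
\R(B)=\tr e^{H+B}-\tr e^H-\tr(e^HB)
\]
is a nonnegative convex function of the Hermitian matrix $B$. A linear map on matrices is \emph{positive} if it preserves positive semidefiniteness.

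\begin{lemma}\label{GT}
If $\Phi$ is positive, $\Phi(I)\bx I$, and $H,X$ are Hermitian, then
\[
\tr e^{H+\Phi(X)}\le\tr e^H+\tr e^H\Phi(e^X-I).
\]
Equivalently, $\R(\Phi(X))\le\tr e^H\Phi(e^X-I-X)$.
\end{lemma}

\begin{proof}
The map $\Psi(A\oplus s)=\Phi(A)+s(I-\Phi(I))$ is positive and unital. Such maps satisfy $\Psi(\log A)\bx\log\Psi(A)$ for positive definite $A$ \cite{Choi}. Thus $\Phi(X)\bx\log(I+\Phi(e^X-I))$. Now use the Golden--Thompson inequality $\tr e^{H+B}\le\tr e^He^B$ \cite{Bha}.
\end{proof}

Let $u_i$ be an orthonormal eigenbasis of $H$ with eigenvalues $h_i$, and put $\rho_i=e^{h_i}$. Let $L_{ij}=(\rho_i-\rho_j)/(h_i-h_j)$ be the logarithmic mean, with $L_{ij}=\rho_i$ if $h_i=h_j$. Define a norm by
\[
\|B\|_H^2=\sum_{i,j}L_{ij}\,|u_j^*Bu_i|^2 .
\]
Since $L_{ij}\le(\rho_i+\rho_j)/2$, we have $\|B\|_H^2\le\frac12\tr e^H(B^*B+BB^*)$.

\begin{lemma}\label{BMV}
For Hermitian $H$ and $B$ we have $\R(B)\le e^{\|B\|}\|B\|_H^2$.
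\end{lemma}

\begin{proof}
By Stahl's theorem \cite{Sta}, $\tr e^{H+tB}=\int e^{ts}\,d\sigma(s)$ for a positive measure $\sigma$ on $[-\|B\|,\|B\|]$. So $\R(B)=\int(e^s-1-s)\,d\sigma\le e^{\|B\|}\int s^2d\sigma$. The last integral is the second derivative at $t=0$, which equals $\|B\|_H^2$.
\end{proof}

\paragraph{A trace inequality.}
Let $\D$ be a positive map and $\alpha>0$. Call a matrix $\phi$ \emph{$(\alpha,\D)$-regular} if there are matrices $\phi^0=0,\phi^1,\phi^2,\dots$ (the superscripts are indices) such that
\begin{equation}\label{reg}
\|\phi-\phi^g\|\le\alpha e^{-g},\qquad(\phi^g)^*P\phi^g\bx g\,\D(P)\qquad(g\ge0,\ P\xb0).
\end{equation}
The next lemma says that the growing factor $g$ costs nothing.

\begin{lemma}\label{key}
If $\phi$ and $\psi$ are $(\alpha,\D)$-regular, then for all Hermitian $H$ and $X$,
\[
\R(2\re\psi^*X\phi)\le C\alpha^2\,\tr e^H\D\big(X^2e^{C\alpha^2|X|}\big).
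\]
\end{lemma}

\begin{proof}
By scaling, assume $\alpha=1$. Write $D(P)=\tr e^H\D(P)$. We first prove
\begin{equation}\label{hess}
\|\psi^*X\phi\|_H^2\le C\,D(X^2).
\end{equation}
By taking adjoints, it suffices to sum over pairs with $h_i\ge h_j$. Let $g=g(i,j)$ be the integer with $g-1\le h_i-h_j<g$. Then $L_{ij}\le2\rho_i/g$ and $L_{ij}\le e^g\rho_j$. In the entry $u_j^*\psi^*X\phi u_i$, split $\phi$ as $\phi^g+(\phi-\phi^g)$.

For the first part put $P_j=X\psi u_ju_j^*\psi^*X$, so that $\sum_jP_j\bx X^2$. By \eqref{reg},
\[
\sum_{h_i\ge h_j}L_{ij}\,|u_j^*\psi^*X\phi^{g(i,j)}u_i|^2\le2\sum_{i,j}\rho_i\,u_i^*\D(P_j)u_i\le2D(X^2).
\]
The second part contributes at most $\sum_{g\ge1}e^g\|\psi^*X(\phi-\phi^g)\|_\wedge^2$, where
\[
\|B\|_\wedge^2=\sum_{i,j}\min(\rho_i,\rho_j)|u_j^*Bu_i|^2\le\min\big(\tr e^HB^*B,\ \tr e^HBB^*\big).
\]
The differences $\delta\phi^k=\phi^k-\phi^{k-1}$ satisfy $\|\delta\phi^k\|\le4e^{-k}$ and $(\delta\phi^k)^*P\,\delta\phi^k\bx4k\D(P)$, and likewise for $\psi$. Use the norm bound for the factor with the larger index. With $q=\max(k,l)$ this gives
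\[
\|(\delta\psi^l)^*X\,\delta\phi^k\|_\wedge\le8\sqrt q\,e^{-q}D(X^2)^{1/2}.
\]
Summing over $k>g$ and $l\ge1$, we get $\|\psi^*X(\phi-\phi^g)\|_\wedge^2\le Cg^3e^{-2g}D(X^2)$. This proves \eqref{hess}.

Next let $\Pi_g$ be the spectral projection of $|X|$ for $[g-1,g)$, and put
\[
X_{(g)}=X\Pi_g,\qquad\tilde\phi=\sum_{g\ge1}\Pi_g\phi^g,\qquad\tilde\psi=\sum_{g\ge1}\Pi_g\psi^g .
\]
Then $\|\tilde\phi\|,\|\tilde\psi\|\le1+\sum e^{-g}\le2$. We have $2\re\psi^*X\phi=B_1+B_2$, where
\[
B_1=2\re\tilde\psi^*X\tilde\phi,\qquad B_2=2\re\sum_g\big(\psi^*X_{(g)}\phi-(\psi^g)^*X_{(g)}\phi^g\big).
\]
Here $\|B_2\|\le6\sum ge^{-g}\le C$. By \eqref{hess}, \eqref{reg} and the Cauchy--Schwarz inequality,
\[
\|B_2\|_H^2\le C\Big(\sum_g\sqrt{gD(X_{(g)}^2)}\Big)^2\le C\sum_gg^3D(X_{(g)}^2)\le C\,D\big((I+|X|)^3X^2\big).
\]
So Lemma \ref{BMV} gives the required bound for $\R(2B_2)$.

For $B_1$, the contractions $Q_\pm=(\tilde\psi\pm\tilde\phi)/4$ satisfy $B_1=8(Q_+^*XQ_+-Q_-^*XQ_-)$. For every function $f\ge0$,
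\[
\tilde\phi^*f(X)\tilde\phi=\sum_g(\phi^g)^*f(X)\Pi_g\phi^g\bx\D\big((I+|X|)f(X)\big).
\]
The same bound holds for $\tilde\psi$, and hence for $Q_\pm$. By convexity and Lemma \ref{GT},
\[
\R(2B_1)\le\tfrac12\sum_\pm\R\big(Q_\pm^*(\pm32X)Q_\pm\big)\le C\,D(X^2e^{C|X|}).
\]
Finally, $\R(B_1+B_2)\le\frac12\R(2B_1)+\frac12\R(2B_2)$.
\end{proof}

\paragraph{The words of the recursion.}
Fix $F$ as in Theorem \ref{exit}. A \emph{word} is a formal expression $a=(k+1)^2w$, where $w$ is a monomial of degree $k\ge0$ without $X$, whose matrix coefficients are finite, possibly empty, products of those of $F$ and their adjoints. The set of words is countable and closed under $a\mapsto a^*$. If $\|Y\|\le1/4$, then $\|a(Y)\|\le1$.

\begin{lemma}\label{words}
For each word $a$ there are a probability distribution $p(a;b,b')$ on pairs of words and scalars $|\lambda_{abb'}|\le C$, depending only on $F$, with the following property. If $X$ is Hermitian and $\|Y\|,\|X\|\le1/8$, then $Y'=Y+F(Y,X)$ satisfies $\|Y'\|\le1/4$, and
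\[
a(Y')-a(Y)=\sum_{b,b'}p(a;b,b')\ b(Y)^*\big(\lambda_{abb'}X+XU_{abb'}X\big)\,b'(Y)
\]
for some matrices $U_{abb'}=U_{abb'}(Y,X)$ of norm at most $C$.
\end{lemma}

\begin{proof}
We have $\|F(Y,X)\|\le\|X\|$, which gives the first claim. Let $a=(k+1)^2w$. In $w(Y')-w(Y)$ write each variable as its old value plus its increment. Group the terms by the first and last positions $i\le j$ at which an increment is chosen. The factors strictly between these positions recombine into a monomial in $Y'$.

Now expand the one or two increments into monomials. The absolute values of the scalar coefficients sum to at most one. Each resulting term has the form $w'Xw''$, which happens only if $i=j$, or $w'XUXw''$ with $\|U\|\le4^{1-(j-i)}$. Here $w',w''$ do not contain $X$, and their degrees are at least $i-1$ and $k-j$. After normalizing $w',w''$ to words, the total weight is at most
\[
\sum_{1\le i\le j\le k}\frac{4^{1-(j-i)}(k+1)^2}{i^2(k-j+1)^2}\le C,
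\]
because $(k+1)^2\le3\big(i^2+(j-i)^2+(k-j+1)^2\big)$. Collect the terms with the same pair $(b,b')$ and normalize their weights. If there are no terms, take any $p$ and $\lambda=U=0$.
\end{proof}

Let $p_1(a,\cdot)$ and $p_2(a,\cdot)$ be the two marginals of $p(a;\cdot,\cdot)$. Define Markov kernels on words by $\pi(a,\cdot)=\frac13\big(p_1(a,\cdot)+p_2(a,\cdot)+\delta_{a^*}\big)$ and $\mu=\sum_{k\ge1}2^{-k}\pi^k$. Then, entrywise,
\begin{equation}\label{kernel}
p_1\le6\mu,\qquad p_2\le6\mu,\qquad\mu p_2\le6\mu,\qquad\mu(a,a^*)\ge\tfrac16 .
\end{equation}

\paragraph{The compensator.}
Fix a component $Y^{i_0}$, a number $z\in\{\pm1,\pm\mathrm i\}$ and an integer $K\ge\max(1,\log d)$. Put $\varepsilon=1/100$.

We describe a tree by means of an auxiliary probability space, with expectation $\sE$. It is unrelated to the martingale. It carries a Markov chain $(a_j)_{j\ge0}$ with kernel $\mu$, started at the word $a_0=4Y^{i_0}$. Independently, it carries independent variables $s_1,s_3,s_5,\dots$ with the arcsine law $\nu$ on $[-1,1]$. Let $\G_j$ be generated by the variables of index at most $j$, and write $\sE_j=\sE[\,\cdot\mid\G_j]$. Define weights
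\begin{equation}\label{weights}
\omega_1=1,\qquad\omega_{j+1}=s_j^2,\quad\omega_{j+2}=\varepsilon\big(s_j^2+1/K\big)\quad(j\text{ odd}),\qquad\Omega_j=\omega_1\cdots\omega_j,
\end{equation}
with $\Omega_0=1$. Each $\omega_j$ lies in $[0,1]$ and is $\G_{j-1}$-measurable.

Let $\|Y\|\le1/4$ and $0\bx W\bx\varepsilon I$. Inside matrix formulas, words are evaluated at $Y$. On the Hilbert space $\bigoplus_{j\ge0}L^2(\G_j,\Omega_j;\mathbb C^d)$, with squared norm $\sum_j\sE[\Omega_j\|f_j\|^2]$, define a contraction $\bA$ by
\[
(\bA f)_0=0,\qquad(\bA f)_j=a_jf_{j-1};\qquad\text{then}\quad(\bA^*f)_j=\omega_{j+1}\sE_j[a_{j+1}^*f_{j+1}].
\]
Put $\bJ=\bA+\bA^*$. Let $\bW$ act as $W$ on the levels $j\ge1$ and as $0$ on level $0$. Let $\iota$ be the inclusion of $\mathbb C^d$ as level $0$. Set
\[
\xi=(1-\bW\bJ)^{-1}\iota,\qquad\zeta=\bJ\xi,\qquad G(Y,W)=\iota^*\zeta .
\]
The components $\xi_j,\zeta_j$ are $\G_j$-measurable $d\times d$ matrices, defined pointwise by the Neumann series, and $\xi_0=I$. Our exponent and the associated positive map are
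\[
\Gamma(Y,W)=\re(zY^{i_0})+G(Y,W)+\frac{\tr W}{d}I,\qquad
\D(P)=\sum_{j\ge1}\sE[\Omega_j\,\zeta_j^*P\zeta_j]+\frac{\tr P}{d}I .
\]

\begin{lemma}\label{green}
We have $0\bx G(Y,W)\bx2\varepsilon I$. If $P\xb0$ and $W+P\bx\varepsilon I$, then
\begin{equation}\label{dW}
\Gamma(Y,W+P)-\Gamma(Y,W)\xb\tfrac12\D(P).
\end{equation}
If $\|Y'\|\le1/4$, with corresponding operator $\bJ'=\bJ+\Delta\bJ$, then
\begin{equation}\label{dY}
G(Y',W)-G(Y,W)\bx\xi^*\Delta\bJ\,\xi+\xi^*(\Delta\bJ)^2\xi .
\end{equation}
\end{lemma}

\begin{proof}
Since $\iota^*\bJ\iota=0$, we have $G=(\bJ\iota)^*\bW^{1/2}(1-\bW^{1/2}\bJ\bW^{1/2})^{-1}\bW^{1/2}\bJ\iota$. The first claim follows from $\|\bJ\iota\|\le1$ and $\|\bJ\|\le2$.

Let $\bQ=\bJ(1-\bW\bJ)^{-1}$, and let $\bQ_+$ be the same operator for $W+P$. Both are self-adjoint with norm at most $3$. With $\bP$ defined like $\bW$, the resolvent identity gives
\[
\bQ_+-\bQ=\bQ\bP\bQ+\bQ\bP\bQ_+\bP\bQ\xb(1-3\varepsilon)\bQ\bP\bQ .
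\]
As $\bQ\iota=\zeta$, this proves \eqref{dW}. The resolvent identity in $\bJ$ gives
\[
G(Y',W)-G(Y,W)=\xi^*\Delta\bJ\,\xi+\xi^*\Delta\bJ\,(1-\bW\bJ')^{-1}\bW\,\Delta\bJ\,\xi .
\]
The operator $(1-\bW\bJ')^{-1}\bW$ is self-adjoint with norm at most one, and \eqref{dY} follows.
\end{proof}

We now name the matrices that will multiply the noise in \eqref{dY}. For odd $j$ let $\bar\xi_j=\int\xi_j\,d\nu(s_j)$ and $\beta_j=1$. For even $j\ge2$ let $\bar\xi_j=\xi_j$ and $\beta_j=\omega_{j+1}$. For $j\ge1$ put
\[
\phi_j=a_j\xi_{j-1},\qquad\psi_j=a_{j+1}\bar\xi_j,\qquad
\Z(P)=\sum_{j\ge1}\sE\Big[\Omega_j\big(\beta_j^{-1}\phi_j^*P\phi_j+\beta_j\psi_j^*P\psi_j\big)\Big].
\]
Note that $\psi_j=\phi_{j+1}$ for even $j$. By \eqref{weights},
\begin{equation}\label{beta}
\varepsilon\max(\omega_j,1/K)\le\beta_j\le1 .
\end{equation}
The weights were chosen so that $\phi_j$ and $\psi_j$ can be recovered from $\zeta$ by scalar averaging, in the following sense.

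\begin{lemma}\label{obs}
For $j\ge1$, the matrix $\phi_j$ is $(C2^{-j},\D_j)$-regular and $\psi_j$ is $(C2^{-j},\D'_j)$-regular. Here $\D_j$ is a positive map determined by $\G_{j-1}$ and $a_j$, the positive map $\D_j'$ is determined by $\G_{j-1}$, $a_j$ and $a_{j+1}$, and for $P\xb0$
\begin{equation}\label{local}
\sE\big[\Omega_j^2\,(\D_j+\D'_j)(P)\big]\bx C\,\D(P).
\end{equation}
Moreover, $\Z(I)\bx CI$ and $\Z(P)\bx CK\,\D(P)$ for $P\xb0$.
\end{lemma}

\begin{proof}
\emph{Step 1: exact identities.} Let $\chi_j=1_{\{a_{j+1}=a_j^*\}}/\mu(a_j,a_j^*)$. Then $\sE_j\chi_j=1$, $\sE_j\chi_j^2\le6$ and $\sE_j[\chi_j\psi_j]=a_j^*\bar\xi_j$. So $\zeta=\bJ\xi$ reads
\[
\zeta_j=\phi_j+\omega_{j+1}\sE_j[\chi_{j+1}\psi_{j+1}]\qquad(j\ge1).
\]
In Steps 1--3 we now take $j$ odd, and integrals are with respect to $d\nu(s_j)$. Since $\phi_j$ does not depend on $s_j$,
\begin{equation}\label{exact}
\phi_j=\zeta_j\big|_{s_j=0},\qquad\psi_j=\int\phi_{j+1},\qquad\phi_{j+1}=\zeta_{j+1}-\omega_{j+2}\sE_{j+1}[\chi_{j+2}\psi_{j+2}].
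\end{equation}

\emph{Step 2: approximation.} Let $T_i$ be the Chebyshev polynomials. For $1\le g\le K$ put
\[
k_g=1+2\sum_{1\le i<g}(-1)^iT_{2i},\qquad l_g(s)=1-(-1)^gT_{2g}(s)=2s\sum_{0\le i<g}(-1)^iT_{2i+1}(s).
\]
By orthogonality, $\int k_gf=f(0)$ and $\int l_gf=\int f$ for every polynomial $f$ of degree less than $2g$. Also
\begin{equation}\label{cheb}
\int k_g^2\le2g,\qquad\int\frac{l_g^2}{\omega_{j+1}}=2g,\qquad\int l_g^2\,\frac{\omega_{j+2}}{\omega_{j+1}}=\varepsilon\Big(\frac32+\frac{2g}K\Big)\le4\varepsilon .
\end{equation}
Define approximations by
\begin{equation}\label{approx}
\phi_j^g=\int k_g\zeta_j,\qquad\psi_j^g=\int l_g\phi^g_{j+1},\qquad\phi^g_{j+1}=\zeta_{j+1}-\omega_{j+2}\sE_{j+1}[\chi_{j+2}\psi^g_{j+2}].
\end{equation}
Since $|l_g|\omega_{j+2}\le4\varepsilon$, the last two equations define a contraction for $(\psi_j^g)_j$ in the supremum norm. We take its unique bounded solution.

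The terms $(\bW\bJ)^q\iota$ of $\xi$ and $\bJ(\bW\bJ)^{q-1}\iota$ of $\zeta$ vanish on levels above $q$. They have pointwise norm at most $C\,50^{-q}$, and they are polynomials of degree at most $2q$ in each $s$-variable. So $\|\xi_i\|\le C\,50^{-i}$ for all $i$, and
\[
\Big\|\phi_j-\int k_g\zeta_j\Big\|+\Big\|\psi_j-\int l_g\phi_{j+1}\Big\|\le C\sqrt g\;50^{-\max(g,j)}\le C2^{-j}e^{-g}.
\]
Subtracting \eqref{approx} from \eqref{exact} and iterating the contraction, we obtain
\begin{equation}\label{err}
\|\phi_j-\phi_j^g\|+\|\psi_j-\psi_j^g\|+\|\phi_{j+1}-\phi_{j+1}^g\|\le C2^{-j}e^{-g}.
\end{equation}

\emph{Step 3: the size of the approximations.} Fix $P\xb0$ and a vector $u$, and use the seminorm $[\phi]=\|P^{1/2}\phi u\|$. By \eqref{approx}, \eqref{cheb} and the Cauchy--Schwarz inequality,
\begin{align}
[\phi_j^g]^2&\le2g\int[\zeta_j]^2,\label{c1}\\
[\phi_{j+1}^g]^2&\le2[\zeta_{j+1}]^2+12\,\omega_{j+2}^2\,\sE_{j+1}\big([\psi^g_{j+2}]^2\big),\label{c2}\\
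[\psi_j^g]^2&\le4g\int\omega_{j+1}[\zeta_{j+1}]^2+48\varepsilon\int\omega_{j+1}\omega_{j+2}\,\sE_{j+1}\big([\psi_{j+2}^g]^2\big).\notag
\end{align}
As $48\varepsilon<1/2$ and the $\psi_j^g$ are bounded, the last inequality can be iterated:
\begin{equation}\label{c3}
[\psi_j^g]^2\le4g\sum_{i\ge0}2^{-i}\,\sE\big(\omega_{j+1}\cdots\omega_{j+1+2i}\,[\zeta_{j+1+2i}]^2\ \big|\ \G_{j-1},a_j,a_{j+1}\big).
\end{equation}

\emph{Step 4: regularity.} Insert \eqref{c3} into \eqref{c2}. The right sides of \eqref{c1}--\eqref{c3} are then at most $g\,u^*\mathcal L(P)u$, for positive maps $\mathcal L$ that do not depend on $g$ and have the required measurability. They satisfy $\sE[\Omega_i\mathcal L(P)]\bx C\D(P)$, where $i$ is the subscript on the left side.

For $g>K$ take the matrix itself as its approximation. We have $E^*PE\bx\|E\|^2(\tr P)I$ for every matrix $E$, and $e^{-2K}\le1/d$. So by \eqref{err} with $g=K$, condition \eqref{reg} holds for all $g$ with the map $2\mathcal L(P)+Cd^{-1}(\tr P)I$.

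This covers all $\phi_i$, and $\psi_i$ for odd $i$. For even $i$ we have $\psi_i=\phi_{i+1}$, and $\Omega_i^2\le\Omega_i\omega_i\le\Omega_{i+1}/\varepsilon$. Thus \eqref{local} holds in every case.

\emph{Step 5: the map $\Z$.} By \eqref{beta}, $\Omega_i/\beta_i\le1/\varepsilon$, and therefore $\Z(I)\bx CI$. For the last claim, replace $\phi_i,\psi_i$ by $\phi_i^K,\psi_i^K$. By \eqref{err}, this costs a factor $2$ and an additive term $Cd^{-1}(\tr P)I$. Put $\delta_i=\sE(\Omega_i[\zeta_i]^2)$, so that $\sum_{i\ge1}\delta_i\le u^*\D(P)u$. For odd $j$, \eqref{c1}--\eqref{c3} and \eqref{beta} give
\begin{gather*}
\sE\big(\Omega_j[\phi_j^K]^2\big)\le2K\delta_j,\qquad\sE\big(\Omega_j[\psi_j^K]^2\big)\le4K\sum_{i\ge0}2^{-i}\delta_{j+1+2i},\\
\sE\big(\Omega_{j+1}\beta_{j+1}^{-1}[\phi_{j+1}^K]^2\big)\le\frac{2K}{\varepsilon}\,\delta_{j+1}+12\,\sE\big(\Omega_{j+2}[\psi_{j+2}^K]^2\big).
\end{gather*}
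The remaining term is $\Omega_{j+1}\beta_{j+1}[\psi^K_{j+1}]^2=\Omega_{j+2}[\phi^K_{j+2}]^2$. Summing over odd $j$ finishes the proof.
\end{proof}

\begin{lemma}\label{step}
Let $\|Y\|\le1/8$ and $0\bx W\bx\varepsilon I$. There is a real-linear map $\mathcal N$ on Hermitian matrices, depending on $Y$ and $W$, such that
\begin{align}
\Gamma(Y+F(Y,X),W)-\Gamma(Y,W)&\bx\mathcal N(X)+C\Z(X^2)&&\text{if }\|X\|\le1/8,\label{s1}\\
\R(\mathcal N(X))&\le C\tr e^H\D\big(X^2e^{C|X|}\big)&&\text{for all Hermitian }H,X.\label{s2}
\end{align}
\end{lemma}

\begin{proof}
For each $j\ge0$, draw an additional pair $(b,b')$ from $p(a_j;\cdot,\cdot)$, and include it in $\sE$. For $j\ge1$ put $\hat\psi_j=b\bar\xi_j$ and $\hat\phi_j=b'\xi_{j-1}$. These arise from $\psi_j$ by substituting $b$ for $a_{j+1}$, and from $\phi_j$ by substituting $b'$ for $a_j$. Put also $\hat\psi_0=b$ and $\hat\phi_0=b'$, which arise from $\phi_1=a_1$ by substituting for $a_1$. By \eqref{kernel}, each substitution multiplies the expectation of a nonnegative function of the variables concerned by at most $6$. The weights $\Omega_j$ and $\beta_j$ are unaffected.

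We have $\xi^*\Delta\bJ\,\xi=2\re\sum_{j\ge1}\sE[\Omega_j\bar\xi_j^*\,\Delta a_j\,\xi_{j-1}]$, since for odd $j$ the variable $s_j$ enters this term only through $\xi_j$. By \eqref{dY} and Lemma \ref{words}, the left side of \eqref{s1} is therefore at most
\[
2\re\sum_{j\ge0}\sE\big[\Omega_j\,\hat\psi_j^*(\lambda_jX+XU_jX)\hat\phi_j\big]+\xi^*(\Delta\bJ)^2\xi,\qquad|\lambda_j|,\ \|U_j\|\le C .
\]
The term $j=0$ is the increment of $\re(zY^{i_0})$. Define
\[
\mathcal N(X)=2\re\sum_{j\ge0}\sE\big[\Omega_j\lambda_j\,\hat\psi_j^*X\hat\phi_j\big].
\]

The terms containing $U_j$ sum to at most $C\Z(X^2)$, because, with $\beta_0=1$,
\[
2\re\hat\psi_j^*XU_jX\hat\phi_j\bx C\big(\beta_j\,\hat\psi_j^*X^2\hat\psi_j+\beta_j^{-1}\hat\phi_j^*X^2\hat\phi_j\big).
\]
Next, $\Delta\bJ=\Delta\bA+\Delta\bA^*$, where
\[
(\Delta\bA\,\xi)_j=\Delta a_j\,\xi_{j-1},\qquad(\Delta\bA^*\xi)_{j-1}=\omega_j\sE_{j-1}[\Delta a_j^*\,\bar\xi_j].
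\]
The matrix $\Xi=\lambda_jX+XU_jX$ satisfies $\Xi^*\Xi\bx CX^2$ and $\Xi\Xi^*\bx CX^2$. So Lemma \ref{words} and Jensen's inequality give
\[
\xi^*(\Delta\bJ)^2\xi\bx C\sum_{j\ge1}\sE\big[\Omega_j\big(\hat\phi_j^*X^2\hat\phi_j+\omega_j\,\hat\psi_j^*X^2\hat\psi_j\big)\big].
\]
By \eqref{beta} this is at most $C\Z(X^2)$, which proves \eqref{s1}.

For \eqref{s2}, convexity gives
\[
\R(\mathcal N(X))\le\sum_{j\ge0}2^{-j-1}\,\sE\,\R\big(2^{j+1}\Omega_j\cdot2\re\lambda_j\hat\psi_j^*X\hat\phi_j\big).
\]
By Lemma \ref{obs}, $\hat\psi_j$ and $\hat\phi_j$ are $(C2^{-j},\hat\D_j)$-regular, where $\hat\D_j$ is the sum of their two maps after substitution. By \eqref{local}, $\sE[\Omega_j^2\hat\D_j(P)]\bx C\D(P)$ for $P\xb0$. Absorb the phase of $\lambda_j$ into $\hat\phi_j$, and apply Lemma \ref{key} to $2^{j+1}\Omega_j|\lambda_j|X$. The $j$th expectation above is then at most
\[
C\,\sE\big[\Omega_j^2\tr e^H\hat\D_j(X^2e^{C|X|})\big]\le C\tr e^H\D(X^2e^{C|X|}).\qedhere
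\]
\end{proof}

\paragraph{The supermartingale.}
We return to the process in Theorem \ref{exit}. By \eqref{B} and $e^{|x|}\le2\cosh x$, for $0\le\lambda c\le1/2$ we have
\begin{equation}\label{mom}
\E[X_n^2e^{\lambda|X_n|}\mid\F_{n-1}]\bx\sum_{k\ge0}(2k+2)(2k+1)(\lambda c)^{2k}\,V_n\bx9V_n .
\end{equation}
Let $\theta=1/(C_0(v+c))$, where $C_0$ is a large absolute constant. If $\theta<\max(1,\log d)$, then $(4m+1)de^{-\theta/32}\ge1$, and Theorem \ref{exit} holds with $C=32C_0$. So assume $\theta\ge\max(1,\log d)$, and take $K=\lceil\theta\rceil$. Define
\begin{gather*}
\tau=\inf\{n:\|Y_n\|\ge1/8\},\qquad W_n=\varepsilon\big(I-\qv_n/v\big),\\
E_n=\big\{\|\qv_n\|\le v,\ \max_{k\le n}\|X_k\|\le1/8\big\},\\
S_n=1_{E_{n\wedge\tau}}\,\tr\exp\big(\theta\,\Gamma(Y_{n\wedge\tau},W_{n\wedge\tau})\big).
\end{gather*}
On $E_{n\wedge\tau}$ we have $\|Y_{n\wedge\tau}\|\le1/4$ and $0\bx W_{n\wedge\tau}\bx\varepsilon I$, so $S_n$ is well defined.

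\begin{theorem}\label{super}
If the absolute constant $C_0$ is large enough, then $(S_n)$ is a nonnegative supermartingale, and $S_0\le d\,e^{3\varepsilon\theta}$.
\end{theorem}

\begin{proof}
The bound on $S_0$ follows from Lemma \ref{green}. It suffices to check the supermartingale inequality on the $\F_{n-1}$-measurable event $\{\tau\ge n\}\cap E_{n-1}\cap\{\|\qv_n\|\le v\}$. Outside it, $S_n=S_{n-1}$ or $S_n=0$.

Take $\D$, $\Z$ and $\mathcal N$ at the point $(Y_{n-1},W_n)$, and put
\[
H=\theta\,\Gamma(Y_{n-1},W_n),\qquad D=\tr e^H\D(V_n).
\]
All of these are $\F_{n-1}$-measurable. Since $W_{n-1}=W_n+\varepsilon V_n/v$, inequality \eqref{dW} and $\R\ge0$ give
\begin{equation}\label{before}
S_{n-1}\ge\tr e^H+\frac{\varepsilon\theta}{2v}\,D .
\end{equation}

Let $f(x)=\min(x^2,|x|)$. If $\|X_n\|>1/8$ then $S_n=0$, and otherwise $f(X_n)=X_n^2$. So by \eqref{s1} and convexity, in both cases,
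\[
S_n\le\tfrac12\tr\exp\big(H+\mathcal N(2\theta X_n)\big)+\tfrac12\tr\exp\big(H+C\theta\Z(f(X_n))\big).
\]
The matrix $\mathcal N(X_n)$ has conditional mean zero. By \eqref{s2} and \eqref{mom}, the first trace has conditional mean at most $\tr e^H+C\theta^2D$, provided $C\theta c\le1$.

For the second trace, apply Lemma \ref{GT} to $\Phi=\Z/C$, and use $e^{C\theta f(x)}-1\le C\theta x^2e^{C\theta|x|}$. By \eqref{mom} and Lemma \ref{obs}, its conditional mean is at most $\tr e^H+CK\theta D$. Since $K\le2\theta$, we obtain
\[
\E[S_n\mid\F_{n-1}]\le\tr e^H+C\theta^2D .
\]
None of the constants $C$ depends on $C_0$, while $\theta c$ and $\theta v$ are at most $1/C_0$. For large $C_0$, comparison with \eqref{before} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exit}]
On the event in the theorem, $\tau<\infty$ and $\|\qv_\tau\|\le v$.

Suppose first that $E_\tau$ holds. Since $\|A\|\le\|\re A\|+\|\re(\mathrm iA)\|$, one of the $4m$ choices of $(i_0,z)$ gives $\lambda_{\max}(\re(zY_\tau^{i_0}))\ge1/16$. The other two terms of $\Gamma$ are positive semidefinite, so the corresponding supermartingale satisfies $S_\tau\ge e^{\theta/16}$. By Theorem \ref{super}, optional stopping and Fatou's lemma, this case has probability at most
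\[
4md\,e^{(3\varepsilon-1/16)\theta}\le4md\,e^{-\theta/32}.
\]

If $E_\tau$ fails, then some $k$ has $\|X_k\|>1/8$ and $\|\qv_k\|\le v$. The second condition is $\F_{k-1}$-measurable. By \eqref{mom}, this case has probability at most
\[
64e^{-\theta/8}\sum_k\E\big[1_{\{\|\qv_k\|\le v\}}\tr X_k^2e^{\theta|X_k|}\big]\le576\,dv\,e^{-\theta/8}\le d\,e^{-\theta/8}.
\]
In the last step, $\theta\ge1$ gives $v\le1/C_0$. Adding the two bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lin}]
Multiplying $X$ and $Y$ by $\kappa$, we may assume $\kappa=1$. Let $\varrho=C_1r$ with $C_1$ a large absolute constant. By hypothesis we may assume $\varrho\le1$. Consider
\[
\tilde X_n=2X_n/\varrho,\qquad Y_n^1=Y_n/\varrho,\qquad Y_n^2=(Y_n-M_n)/\varrho^2 .
\]
The pair $(Y^1,Y^2)$ solves a system driven by $\tilde X$, with
\[
F^2=\sum_l\gamma_l\,\varrho^{\deg w_l-2}\,w_l(Y^1,\tilde X/2),\qquad F^1=\tilde X/2+\varrho F^2 .
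\]
This system satisfies the assumptions of Theorem \ref{exit}. Its parameters obey
\[
\tilde v+\tilde c=\frac{4v}{\varrho^2}+\frac{2c}{\varrho}\le\frac{6}{C_1t}.
\]
For large $C_1$, outside an event of probability $9de^{-t}$, we thus have $\|Y_n-M_n\|<\varrho^2/8$ for all $n$ with $\|\qv_n\|\le v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $C_2$ be the constant in Theorem \ref{lin}, and assume $\eta:=4C_2\kappa x\le1/4$. Take $t=x^2/(2(v+cx))$, so that $r\le2x$. Outside an event of probability $9de^{-t}$, the conditions $\|Y_n\|\ge x$ and $\|\qv_n\|\le v$ force $\|M_n\|\ge(1-\eta)x$. By \eqref{linear}, this has probability at most $2de^{-(1-\eta)^2t}$. Finally, $(1-\eta)^2\ge1/(1+4\eta)$ for $\eta\le1/4$. The theorem follows with $C=16C_2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iter}]
At most $m$ iterated sums of positive order occur in the construction of $U$. Let $\varrho=C_1(\sqrt{vt}+ct)$, and divide each one of order $k$ by $\varrho^k$. They then solve a system driven by $X/\varrho$ in which every $F^i$ is a single monomial. Apply Theorem \ref{exit} as above.
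\end{proof}

\begin{proof}[Proof of Corollary \ref{ex}]
In (a) we have $R=(I+Y)^{1/2}X(I+Y)^{1/2}-X$. For $\kappa=2$ the sum in \eqref{R} equals $(2-2^{-1/2})^2-1<1$.

In (b), the process $Y_n=e^{X_n}\cdots e^{X_1}-I$ has $R=XY+(e^X-I-X)(I+Y)$. For $\kappa=2$ the sum in \eqref{R} equals $\frac12+3(\sqrt e-\frac32)<1$. By \eqref{linear}, outside an event of probability $2de^{-t}$ we have $\|M_n\|\le2r\le1$ whenever $\|\qv_n\|\le v$. Then $\|e^{M_n}-I-M_n\|\le4r^2$, and Theorem \ref{lin} gives the claim.
\end{proof}

\end{document}
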